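\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Zp}{\Z_p}
\DeclareMathOperator{\Res}{Res}

\title{Separability as the Boundary of Representability:\\
Holomorphic Networks under Arbitrary Encodings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-layer network with activation $z^k$ can express very few modular
arithmetic tasks, however wide it is. Kam, Cadet, Bessafi and Cadet
characterised these tasks for inputs encoded as roots of unity. For learned
encodings they proved that the target table must have rank at most $k+1$, and
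proposed this as the boundary. Which tasks are really within reach once the
encoding is free? We show that for $k\ge2$ a task modulo an odd prime $p$, with
more than $3k$ distinct rows and more than $3k$ distinct columns, is
representable under some encoding if and only if it has the form $g(a)+h(b)$.
The threshold is optimal up to a factor of three, and the obstruction applies to
polynomial networks of any depth, with or without biases. In particular the rank
condition is not sufficient: some tasks of rank two need degree at least $p/3$.
The underlying theorem states that a polynomial of degree at most $k$ in each of
two variables, whose values on a grid of side greater than $3k$ are $p$-th roots
of unity ($p\ge5$), is a product of one-variable polynomials. Side $2k$ is not
enough, and known bounds for curves apply only from side of order $k^2$. We also
treat arbitrary moduli, vector embeddings, and random training sets of size
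$O(kp\log p)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A learned embedding seems to give a network a great deal of freedom. Each
residue modulo $p$ can be placed anywhere in the complex plane, and the rest of
the network can adapt to the placement. One might expect this freedom to open up
a rich family of tasks, growing steadily with the degree of the activation.
Whether it does matters for grokking \cite{power}, the delayed generalisation
seen on modular arithmetic, since a delay between fitting and generalising can
only occur on tasks that the network is able to fit.

Kam, Cadet, Bessafi and Cadet \cite{kam} introduced a model in which such
questions have exact answers: a two-layer complex network with activation $z^k$,
asked to output $\omega^{f(a,b)}$ with $\omega=e^{2\pi i/p}$. Their main result
concerns the fixed inputs $(\omega^a,\omega^b)$. The outputs then span $k+1$
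characters, the linear task $ma+nb$ with $0\le m,n<p$ is representable exactly
when $m+n=k$, and four quadratic tasks are not representable at all. For other
encodings they obtain a necessary condition: the table $(\omega^{f(a,b)})$ must
have rank at most $k+1$. They describe this condition as the boundary for learned
encodings. Every task in their experiments has rank $1$ or $p$, so the ranks in
between were not tested.

We extend their characterisation from one encoding to all of them. If each
embedding takes more than $3k$ values, a network that represents any task at all
must compute a single monomial in its two inputs. Consequently a task with more
than $3k$ distinct rows and columns can be represented only if it is
\emph{separable}, that is, of the form $g(a)+h(b)$ (Theorem~\ref{thm:class}).
Among tasks whose rows and columns are all distinct, raising the degree from $2$
to just below $p/3$ therefore adds nothing. Depth and biases add nothing either,
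as long as the degree of the output stays below $p/3$.

The reason is arithmetic. A table of $p$-th roots of unity is a Galois conjugate
of its own entrywise cube, so the two tables can be written with polynomials of
the same degree. On a large grid, however, we show that a polynomial expression
for the cube has a polynomial cube root, of one third the degree. The least
possible degree is thus at most a third of itself. It must be zero, and this
means that the table has rank one.

The size of the grid is the main point. Existing results on roots of unity on
curves can be applied to two columns of the table at a time, but they need on the
order of $k^2$ rows \cite{bs,op}, which restricts them to $k=O(\sqrt p)$. Our
argument uses all the columns together and needs only $O(k)$ rows. This is the
correct order: the model of \cite{kam} represents a non-separable task with
exactly $k$ distinct rows and columns.

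\section{Setup}
\label{sec:setup}

The \emph{monomial network} of \cite{kam}, of degree $k\ge1$ and width $H$,
computes
\begin{equation}
\label{eq:arch}
  P(x,y)=\sum_{j=1}^{H}v_j\,(W_{1j}x+W_{2j}y)^k ,\qquad x,y\in\C,
\end{equation}
with complex weights. This is a homogeneous polynomial of degree $k$, and every
such polynomial occurs when $H\ge k+1$ \cite[Lemmas 1 and 3]{kam}. Our
obstructions hold for a wider class. A \emph{polynomial model of degree $k$} is
any polynomial $P(x,y)$ on $\C^q\times\C^q$ of total degree at most $k$ in $x$
and at most $k$ in $y$. This includes every feedforward network with biases and
polynomial activations whose degrees multiply to at most $k$. The case of
\cite{kam} is $q=1$.

\paragraph{Tasks and encodings.}
Let $p$ be an odd prime and $\omega=e^{2\pi i/p}$. A task is a function
$f:\Zp\times\Zp\to\Zp$, with \emph{rows} $f(a,\cdot)$ and \emph{columns}
$f(\cdot,b)$. An encoding is a pair of embeddings $e_1,e_2:\Zp\to\C^q$; it is
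\emph{scalar} if $q=1$. The model \emph{represents} $f$ under this encoding if
\[
  P\bigl(e_1(a),e_2(b)\bigr)=\omega^{f(a,b)}\qquad\text{for all }a,b\in\Zp .
\]
The training loss on $S\subseteq\Zp^2$ is the mean over $S$ of the squared
modulus of the difference of the two sides. The table $(\omega^{f(a,b)})$ has
rank one exactly when $f$ is separable.

\paragraph{The size of a point set.}
For a finite nonempty $X\subset\C^q$, let $\delta(X)\ge1$ be the least degree of
a nonzero polynomial vanishing on $X$. \emph{For $q=1$ this is simply $|X|$.} If
a nonzero polynomial of degree at most $D$ vanishes to order at least $t\ge1$ at
every point of $X$, then
\begin{equation}
\label{eq:sw}
  \delta(X)\le qD/t .
\end{equation}
For $q=1$ this is the count of roots with multiplicity. For general $q$ it is a
theorem of Waldschmidt and Skoda \cite{wald,skoda}, which is needed here only for
vector embeddings.

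\paragraph{Tables and conjugation.}
Let $M,M'$ be matrices of the same shape with nonzero entries. We write
$M\approx M'$ if they differ by rescaling rows and columns. Normalising one row
and one column to $1$ shows that this holds exactly when they have the same
\emph{cross-ratios} $M_{xy}M_{x'y'}/(M_{xy'}M_{x'y})$. The entrywise $s$-th power
is written $M^{\circ s}$, and $\mu_m$ is the group of $m$-th roots of unity. If
$t$ is coprime to $m$, the map $\zeta\mapsto\zeta^t$ on $\mu_m$ extends to a
field automorphism $\sigma$ of $\C$. We let $\sigma$ act on the entries of
matrices and points and on the coefficients of polynomials. It preserves degrees,
the relation $\approx$, and the quantity $\delta$.

\section{The Representable Tasks}
\label{sec:theory}

We first show that a family of polynomials with many perfect powers among its
members is itself a perfect power. We use this to take roots of tables, and then
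combine root extraction with conjugation to prove the main theorem. The
consequences for tasks and for training sets follow.

\subsection{Families with many perfect powers}

\begin{lemma}[Perfect-power fibres]
\label{lem:fibres}
Let $s$ be a prime, let $R(x,z)$ be a polynomial on $\C^q\times\C^q$ of degree at
most $d$ in $z$, and let $Z\subset\C^q$ be finite and nonempty with
\[
  \delta(Z)\ge\frac{2s}{s-1}\,qd .
\]
Suppose that for every $z_0\in Z$ the fibre $R(\cdot,z_0)$ is the $s$-th power of
a nonzero polynomial. Then $R(x,z)=\beta(z)\,G(x,z)^s$ for some polynomials
$\beta$ and $G$.
\end{lemma}

\begin{proof}
Choose $D\ge1$ with $sD\ge\deg_xR$, and homogenise $R$ to a form of degree $sD$
in $x_0,\dots,x_q$. The fibres over $Z$ remain $s$-th powers, and it suffices to
factor this form. There is a point at which none of these finitely many fibres
vanishes. After a linear change of $x_0,\dots,x_q$ we may therefore assume that
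the coefficient of $x_0^{sD}$ is nonzero at every point of $Z$.

By unique factorisation,
\[
  R=\beta(z)\,G^s\prod_i U_i^{r_i},\qquad 0<r_i<s,
\]
where the $U_i$ are irreducible, pairwise non-proportional, and homogeneous in
$x$ of degrees $n_i\ge1$. Suppose that the product is not empty, and put
$U=\prod_iU_i$ and $n=\sum_in_i$. Regard these as polynomials in $x_0$, with a
prime denoting $\partial/\partial x_0$. Each $U_i$ has degree $n_i$ in $x_0$, and
its leading coefficient is a polynomial in $z$ with no zero on $Z$. Consider
\begin{equation}
\label{eq:res}
  \Delta=\Res(U,U')=\prod_i\Res(U_i,U_i')\prod_{i\ne j}\Res(U_i,U_j)
  \;\in\;\C[x_1,\dots,x_q,z],
\end{equation}
where the last product is over ordered pairs. Since $U$ is squarefree,
$\Delta\ne0$. The Sylvester matrix of $U$ and $U'$ has size $2n-1$, so
$\deg_z\Delta\le(2n-1)d$.

Fix $z_0\in Z$, and work over an algebraic closure of $\C(x_1,\dots,x_q)$. A
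determinant whose entries are polynomials in $z$ vanishes at $z_0$ to order at
least the corank of the matrix at $z_0$. The corank of a Sylvester matrix is the
degree of the greatest common divisor of the two polynomials. Hence each factor
in \eqref{eq:res} vanishes at $z_0$ to order at least the number of common roots,
with multiplicity, of its two specialised arguments.

Let $\xi$ be a root of $U(\cdot,z_0)$, of multiplicity $\nu_i$ in
$U_i(\cdot,z_0)$. Put $\nu=\sum_i\nu_i$, and let $t$ be the number of indices
with $\nu_i>0$. The contribution of $\xi$ to the count is
\[
  \sum_{i:\,\nu_i>0}(\nu_i-1)+\sum_{i\ne j}\min(\nu_i,\nu_j)
  \;\ge\;\nu+t(t-2).
\]
If $t\ge2$, this is at least $\nu$. If $t=1$, with $\nu_i=\nu$, then the
multiplicity of $\xi$ in the $s$-th power $R(\cdot,z_0)$ is congruent to
$r_i\nu$ modulo $s$. As $s$ is prime, $s$ divides $\nu$, and so
$\nu-1\ge(1-1/s)\nu$. Summing over $\xi$, we find that $\Delta$ vanishes at $z_0$
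to order at least $(1-1/s)n$.

The same holds for every coefficient of $\Delta$ as a polynomial in
$x_1,\dots,x_q$. Applying \eqref{eq:sw} to a nonzero coefficient gives
\[
  1\le\delta(Z)\le\frac{2n-1}{n}\cdot\frac{s}{s-1}\,qd .
\]
This is impossible if $d=0$, and contradicts the hypothesis if $d\ge1$. The
product is therefore empty.
\end{proof}

The number of fibres required does not depend on the degree of $R$ in $x$. A
larger degree makes the resultant larger, but it makes each fibre a zero of
proportionally higher order. This cancellation is the source of the linear
threshold.

\subsection{Taking roots of a table}

In the next lemma one table is described in two ways. Its columns are polynomials
in the row label, and the rows of its $s$-th power are polynomials in some
labelling of the columns.

\begin{lemma}[Root extraction]
\label{lem:root}
Let $s$ be a prime, let $X\subset\C^q$ be finite with $\delta(X)>sk$, and let $Y$
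be a finite nonempty set. Let $M=(A_y(x))_{x\in X,\,y\in Y}$ have nonzero
entries, where each $A_y$ is a polynomial of degree at most $k$. Suppose that
\[
  M^{\circ s}\approx\bigl(F_x(z_y)\bigr)_{x\in X,\,y\in Y},
\]
where the $F_x$ are polynomials of degree at most $d$ and
$Z=\{z_y:y\in Y\}\subset\C^q$ satisfies $\delta(Z)\ge2sqd/(s-1)$. Then there are
polynomials $\beta$ and $G_x$, $x\in X$, such that
\[
  F_x=\beta\,G_x^{\,s}\quad\text{for all }x\in X,
  \qquad M\approx\bigl(G_x(z_y)\bigr).
\]
In particular $\deg G_x\le d/s$.
\end{lemma}

\begin{proof}
Multiplying the $A_y$ and $F_x$ by nonzero constants affects neither the
hypotheses nor the conclusion. We may thus assume that $A_y(x)^s=F_x(z_y)$ on
$X\times Y$.

Let $E$ be the linear map sending a polynomial $F$ of degree at most $d$ to
$(F(z_y))_y\in\C^Y$. It is injective, because $\delta(Z)>d$. The polynomial map
\[
  \Phi:\C^q\to\C^Y,\qquad \Phi(x)=\bigl(A_y(x)^s\bigr)_{y\in Y},
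\]
has degree at most $sk$ and sends $X$ into the image of $E$. If a linear
functional $\lambda$ annihilates that image, then $\lambda\circ\Phi$ vanishes on
$X$, and it vanishes identically because $\delta(X)>sk$. So every coefficient of
$\Phi$ lies in the image of $E$. Applying $E^{-1}$ to these coefficients produces
a polynomial $R(x,z)$, of degree at most $d$ in $z$, with
\[
  R(\cdot,z_y)=A_y^{\,s}\quad(y\in Y),\qquad R(x,\cdot)=F_x\quad(x\in X).
\]

Lemma~\ref{lem:fibres} gives $R=\beta G^s$. Put $G_x=G(x,\cdot)$, so that
$F_x=\beta G_x^{\,s}$. The polynomial identity
$A_y^{\,s}=\beta(z_y)\,G(\cdot,z_y)^s$ shows that $A_y$ is a nonzero constant
multiple of $G(\cdot,z_y)$. Hence $M\approx(G_x(z_y))$.
\end{proof}

\subsection{Root-of-unity outputs are products}

\begin{theorem}[Product theorem]
\label{thm:product}
Let $P$ be a polynomial model of degree $k\ge1$, and let $X,Y\subset\C^q$ be
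finite nonempty sets such that every value of $P$ on $X\times Y$ is a root of
unity. Then $P(x,y)=P_1(x)P_2(y)$ for some polynomials $P_1,P_2$, provided that
one of the following holds.
\begin{enumerate}
\item[(i)] For some prime $s$ that divides the order of none of the values,
\[
  \delta(X)>sk\qquad\text{and}\qquad\delta(Y)\ge\frac{2s}{s-1}\,qk .
\]
\item[(ii)] $\delta(X)>4k$ and $\delta(Y)\ge8qk$.
\end{enumerate}
In particular, if $q=1$ and the values lie in $\mu_p$ for a prime $p\ge5$, it
suffices that $|X|>3k$ and $|Y|\ge3k$.
\end{theorem}

\begin{proof}
Let $M=(P(x,y))_{x\in X,\,y\in Y}$. It is enough to show that $M$ has rank one.
Indeed, for a fixed $(x^*,y^*)\in X\times Y$ the polynomial
$P(x,y)P(x^*,y^*)-P(x,y^*)P(x^*,y)$ then vanishes on $X\times Y$, and it vanishes
identically because $\delta(X),\delta(Y)>k$. Let $\mu_m$ be the group generated
by the cross-ratios of $M$.

\emph{Case (i).} We use only the two inequalities and the fact that $s\nmid m$.
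Let $d$ be the least integer for which
\begin{equation}
\label{eq:descr}
  M\approx\bigl(F_x(z_y)\bigr)
\end{equation}
for some polynomials $F_x$ of degree at most $d$ and some points $z_y\in\C^q$
with $\delta(\{z_y:y\in Y\})\ge\delta(Y)$. The choice $F_x=P(x,\cdot)$, $z_y=y$
shows that $d\le k$.

Take an automorphism $\sigma$ of $\C$ with $\sigma\zeta=\zeta^s$ on $\mu_m$. The
matrices $M^{\circ s}$ and $\sigma M$ have the same cross-ratios, so
\[
  M^{\circ s}\approx\sigma M\approx\bigl((\sigma F_x)(\sigma z_y)\bigr).
\]
The polynomials $\sigma F_x$ have degree at most $d$, and the points $\sigma z_y$
form a set with $\delta\ge\delta(Y)\ge2sqd/(s-1)$. Lemma~\ref{lem:root}, with
$A_y=P(\cdot,y)$, gives $M\approx(G_x(\sigma z_y))$ with $\deg G_x\le d/s$. This
is another description of the form \eqref{eq:descr}, so $d\le d/s$. Thus $d=0$,
and $M$ has rank one.

\emph{Case (ii).} If $m$ is odd, the preceding argument applies with $s=2$.
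Suppose that $m$ is even. Put $j=1$ if $4\mid m$ and $j=2$ otherwise. In both
cases $j+m/2$ is coprime to $m$, so some automorphism $\sigma$ acts on $\mu_m$ by
$\zeta\mapsto\zeta^{j+m/2}$. Comparing cross-ratios gives
\[
  (M^{\circ j})^{\circ2}\approx(\sigma M)^{\circ2}=\bigl(F_x(\sigma y)^2\bigr),
  \qquad F_x=(\sigma P)(\sigma x,\cdot).
\]
The columns of $M^{\circ j}$ and the polynomials $F_x^2$ have degree at most
$2k$. By (ii), Lemma~\ref{lem:root} applies with $s=2$ and with $2k$ in place of
both $k$ and $d$. It yields $F_x^2=\beta G_x^2$ and
$M^{\circ j}\approx(G_x(\sigma y))$. Then $\beta=\gamma^2$ for a polynomial
$\gamma$, and $F_x=\pm\gamma G_x$ with a sign depending only on $x$. Therefore
$\sigma M\approx M^{\circ j}$. It follows that $\sigma\zeta=\zeta^j$ for every
cross-ratio $\zeta$, and hence on all of $\mu_m$. But a generator of $\mu_m$
satisfies $\sigma\zeta=-\zeta^j$. So $m$ cannot be even.

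The last assertion of the theorem is (i) with $s=3$.
\end{proof}

\subsection{Which tasks are representable}

For the monomial network, Theorem~\ref{thm:product} becomes an exact criterion,
both when the encoding is prescribed and when it is learned.

\begin{theorem}[Representability criterion]
\label{thm:class}
Consider the network \eqref{eq:arch} with $H\ge k+1$, and let $f$ be any task.
\begin{enumerate}
\item[(a)] Let $e_1,e_2$ be scalar embeddings that each take more than $3k$
values. Then $f$ is representable under this encoding if and only if
\[
  \omega^{f(a,b)}=c\;e_1(a)^{l}\,e_2(b)^{k-l}\qquad\text{for all }a,b,
\]
for some $c\in\C$ and some $l\in\{0,\dots,k\}$.
\item[(b)] Let $k\ge2$, and suppose that $f$ has more than $3k$ distinct rows and
more than $3k$ distinct columns. Then $f$ is representable under some scalar
encoding if and only if $f(a,b)=g(a)+h(b)$ for some $g,h:\Zp\to\Zp$.
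\end{enumerate}
Statement (b) remains true if \eqref{eq:arch} is replaced by the class of all
polynomial models of degree $k$ with $q=1$.
\end{theorem}

\begin{proof}
The hypotheses of either part force $p>3k$, so $p\ge5$.

(a) If $P$ represents $f$, Theorem~\ref{thm:product} applies with $X=e_1(\Zp)$
and $Y=e_2(\Zp)$, and gives $P=P_1(x)P_2(y)$. Factors of a nonzero homogeneous
polynomial are homogeneous, so $P=cx^ly^{k-l}$. Conversely, every such monomial
has the form \eqref{eq:arch}.

(b) Suppose that a polynomial model represents $f$. Residues with the same image
under $e_1$ index equal rows, so $e_1$ takes more than $3k$ values, and likewise
$e_2$. By Theorem~\ref{thm:product} the table has rank one, so $f$ is separable.
For the converse we use the construction in \cite[Corollary 1]{kam}: take
$P=xy^{k-1}$ and $e_1(a)=\omega^{g(a)}$, and let $e_2(b)$ be a $(k-1)$-th root of
$\omega^{h(b)}$.
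\end{proof}

With $e_1(a)=e_2(a)=\omega^a$ and $3k<p$, part (a) says that the representable
tasks are exactly $la+(k-l)b+\mathrm{const}$ for $0\le l\le k$. In this range it
contains Theorems 1 and 2 of \cite{kam}. For that particular encoding an
elementary argument already works whenever $2k<p$, since
$|P(e^{i\theta},1)|^2-1$ is a trigonometric polynomial of degree at most $k$ with
$p$ zeros. A learned embedding need not lie on a circle, and
Theorem~\ref{thm:product} is what takes the place of that argument.

Only the constants in these thresholds can be improved.

\begin{proposition}[Sharpness]
\label{prop:sharp}
Let $q=1$.
\begin{enumerate}
\item[(a)] For every $k\ge1$ there is a polynomial model of degree $k$, not a
product, whose values on a grid of size $p\times2k$ lie in $\mu_p$.
\item[(b)] For $2\le k\le p$, the network \eqref{eq:arch} with $H\ge k+1$
represents a non-separable task with exactly $k$ distinct rows and $k$ distinct
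columns.
\item[(c)] For every non-separable task with $n$ distinct rows and $n$ distinct
columns, the least degree of a polynomial model representing it under some
encoding lies between $n/3$ and $n-1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take $P=(2-y^k)+x(y^k-1)$, $X=\mu_p$ and $Y=\{y:y^k\in\{1,2\}\}$. The columns
are the functions $1$ and $x$, so the table has rank two.

(b) Identify $\Zp$ with $\{0,\dots,p-1\}$, let $e_1(a)=e_2(a)=e^{2\pi ia/k}$, and
take
\[
  P=y^k+\frac{\omega-1}{k}\sum_{l=0}^{k-1}x^ly^{k-l}.
\]
The output is $\omega$ if $a\equiv b\pmod k$ and $1$ otherwise. This task has $k$
distinct rows and columns. It is not separable, because
$f(0,0)+f(1,1)-f(0,1)-f(1,0)=2\ne0$.

(c) If a model of degree $k$ represents the task, then $k\ge1$, and $n>3k$ is
excluded as in the proof of Theorem~\ref{thm:class}(b). For the upper bound,
encode the distinct rows by $n$ distinct numbers, do the same for the columns,
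and use Lagrange interpolation in each variable.
\end{proof}

\subsection{Why non-separability blocks memorisation}

A network might fit a training set exactly without representing the task. We now
rule this out, uniformly over learned embeddings. A small sample cannot detect a
change in a few entries, so the hypothesis on the task has to be robust. Call $f$
\emph{$\eta$-far} if it differs in more than $\eta p^2$ entries from every task
that is separable, or has at most $3k$ distinct rows, or has at most $3k$
distinct columns.

We use the following bound of R\'onyai, Babai and Ganapathy \cite{rbg}. Given a
finite list of polynomials in $n$ variables whose degrees sum to at most $D$,
record at each point which of them vanish. Then at most $\binom{n+D}{n}$
different patterns occur.

\begin{theorem}[No exact memorisation]
\label{thm:train}
Let $3k<p$ and $0<\eta<1$, and let $f$ be $\eta$-far. Let $S\subseteq\Zp^2$ be a
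uniformly random set of size
\[
  N\ge160\,\eta^{-2}\,k\,p\ln p .
\]
With probability at least $1-p^{-p}$, the training loss of the network
\eqref{eq:arch} on $S$ is nonzero for every width, every choice of weights and
every scalar encoding.
\end{theorem}

\begin{proof}
Put $\varepsilon=\eta^2/(16k)$. Call $(a,b)$ an \emph{error} if
$P(e_1(a),e_2(b))-\omega^{f(a,b)}\ne0$. These $p^2$ expressions are polynomials
of degree at most $k+1$ in the $k+1$ coefficients of $P$ and the $2p$ values of
the embeddings. There are at most $3p$ variables, and the degrees sum to less
than $p^3$. Since $\binom{n+D}{n}\le(D+1)^n$, at most $p^{9p}$ error sets can
occur. The sample misses a given set of more than $\varepsilon p^2$ entries with
probability at most $e^{-\varepsilon N}\le p^{-10p}$. It therefore suffices to
show that every network makes more than $\varepsilon p^2$ errors.

Suppose that some network makes at most $\varepsilon p^2$ errors. We first claim
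that each embedding takes more than $3k$ values on every set of at least
$(1-\eta/2)p$ residues. Decode the outputs by any fixed map $\C\to\Zp$ that sends
$\omega^j$ to $j$. This gives a task $\tilde f$ that agrees with $f$ off the
errors. If $e_1$ took at most $3k$ values on such a set, then $\tilde f$ would
have at most $3k$ distinct rows there. Overwriting the other rows by one of these
would give a task with at most $3k$ distinct rows that differs from $f$ in at
most $(\varepsilon+\eta/2)p^2\le\eta p^2$ entries, contrary to the hypothesis.
The argument for $e_2$ is the same.

At most $\eta p/2$ columns contain more than $\eta p/(8k)$ errors. By the claim,
we can choose $3k+1\le4k$ of the other columns with distinct values of $e_2$.
Their errors lie in at most $\eta p/2$ rows. On the set $A$ of remaining rows,
$e_1$ takes more than $3k$ values. We have found an error-free grid to which
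Theorem~\ref{thm:product} applies, so $P$ is a product.

Let $b_0$ be one of the chosen columns and put $g(a)=f(a,b_0)$. For $a\in A$ the
output at $(a,b)$ equals $\omega^{g(a)}\gamma_b$, with $\gamma_b$ independent of
$a$. Define $h(b)$ by $\gamma_b=\omega^{h(b)}$ if $\gamma_b\in\mu_p$, and
arbitrarily otherwise. Then $f(a,b)=g(a)+h(b)$ whenever $a\in A$ and $(a,b)$ is
not an error. So $f$ differs from a separable task in at most
$(\varepsilon+\eta/2)p^2\le\eta p^2$ entries, a contradiction.
\end{proof}

When $\eta$ is fixed and a fixed fraction of the table is used for training, the
theorem covers all degrees up to a constant multiple of $p/\log p$.

\subsection{Beyond prime moduli and scalar embeddings}

\begin{corollary}[Arbitrary moduli]
Let $k\ge2$, and replace $p$ by any integer modulus. A task with at least $8k$
distinct rows and at least $8k$ distinct columns is representable by a polynomial
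model of degree $k$, under some scalar encoding, if and only if it is separable.
\end{corollary}

\begin{proof}
Repeat the proof of Theorem~\ref{thm:class}(b), using
Theorem~\ref{thm:product}(ii).
\end{proof}

\begin{corollary}[Vector embeddings]
\label{cor:vector}
If a polynomial model of degree $k$ represents a non-separable task modulo an odd
prime, with embeddings in $\C^q$, then the image of one of the two embeddings
lies on a hypersurface of degree less than $4qk$.
\end{corollary}

\begin{proof}
Otherwise both images have $\delta\ge4qk$. Theorem~\ref{thm:product}(i) with
$s=2$ then shows that the table has rank one.
\end{proof}

The degree in Corollary~\ref{cor:vector} does not depend on $p$. However many
residues there are, all their embeddings on one side must satisfy a single
equation of low degree.

\section{A Worked Example}
\label{sec:example}

We report no new training runs. In the encoding ablation of \cite{kam}, with
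$p=97$ and $2\le k\le6$, the thirty-eight separable tasks were learned and $ab$
was not. That outcome agrees with both the rank condition and
Theorem~\ref{thm:class}. The following task distinguishes them.

Let $u$ be the indicator function of $\{(p+1)/2,\dots,p-1\}$, and put
\[
  f_*(a,b)=a+b+u(a)u(b).
\]
Its table is $\omega^a\omega^b\bigl(1+(\omega-1)u(a)u(b)\bigr)$. This has rank
two, so it passes the rank test at every degree. Since $f_*(a,0)=a$ and
$f_*(0,b)=b$, all its rows and all its columns are distinct. By
Proposition~\ref{prop:sharp}(c), representing it with scalar embeddings requires
degree at least $p/3$. For $p=97$ this means $k\ge33$.

The task is also $\frac1{10}$-far when $k\le p/7$. Each value occurs at most
twice in any column, so a task with at most $3k$ distinct rows agrees with $f_*$
in at most $6kp<0.9\,p^2$ entries. The same holds with rows and columns
exchanged. Moreover, the table contains $(p-1)^2/4>p^2/10$ disjoint $2\times2$
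submatrices in which $u$ takes both values on the rows and both values on the
columns. A separable task must differ from $f_*$ in each of them.
Theorem~\ref{thm:train} therefore applies to a task of rank two.

\section{Related Work}
\label{sec:related}

Three lines of work bear on these results: solvable models of modular arithmetic,
roots of unity on curves, and perfect powers in polynomial families.

\paragraph{Modular arithmetic and expressivity.}
Grokking was reported by Power et al.\ \cite{power}, and Gromov \cite{gromov}
gave explicit solutions for modular addition. Doshi et al.\ \cite{doshi}
hypothesised that networks with one-hot inputs learn those polynomials that are
functions of a sum $g(a)+h(b)$. Their architecture has a learned read-out and
their question concerns training, so Theorem~\ref{thm:class} does not decide it.
Kileel, Trager and Bruna \cite{ktb} study the expressivity of polynomial networks
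through algebraic geometry. The closest work is \cite{kam}, to which we owe the
model, the fixed-encoding criterion, the rank barrier and the construction for
separable tasks. Their training-loss bound is argued for the fixed encoding. Its
stated extension to learned encodings is in terms of the singular values beyond
the first $k+1$, and gives nothing for $f_*$.

\paragraph{Roots of unity on curves.}
Comparing a Galois conjugate with a power is the classical method for counting
torsion points. It goes back to the proofs of Ihara, Serre and Tate reported by
Lang \cite{lang}. The choice of conjugate for even orders in
Theorem~\ref{thm:product}(ii) is the one used by Beukers and Smyth \cite{bs},
whose bound for plane curves is quadratic in the degree. Ailon and Rudnick
\cite{ar} and Pakovich and Shparlinski \cite{ps} studied points at which two
polynomials both take root-of-unity or unimodular values. Orevkov and Pakovich
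\cite[Theorem 2.5]{op} proved that if two non-constant polynomials of degrees
$n_1,n_2$ are both unimodular at more than $2n_1n_2$ points, then up to a
constant they are powers of one polynomial. Applied to two columns of a table,
this requires $2k^2<p$. At $p=97$ it reaches $k=6$, whereas
Theorem~\ref{thm:class} reaches $k=32$. Our gain comes from the grid structure,
and we do not improve these bounds for a single curve.

\paragraph{Perfect powers in families.}
Lemma~\ref{lem:fibres} is a ramification count of Riemann--Hurwitz type. Related
statements appear in work on B\"uchi's problem over function fields; see Pasten
\cite{pasten}. Polishchuk and Spielman \cite{pspiel} used high-order vanishing of
a resultant to reduce a grid from quadratic to linear size in low-degree testing.
To our knowledge, the combination of root extraction with Galois conjugation, and
the resulting Theorem~\ref{thm:product}, are new. The sampling step in
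Theorem~\ref{thm:train} is the standard union bound over zero patterns
\cite{rbg}.

\section{Discussion}
\label{sec:discussion}

A polynomial network with scalar embeddings has only two ways to solve a modular
task exactly. It can multiply a function of one input by a function of the other,
or it can sort the residues on one side into at most $3k$ classes. A learned
encoding helps with the first by relabelling each input, which is why $a^2+b^2$
becomes as easy as $a+b$. It does not give access to tables of intermediate rank
unless they have few distinct rows or few distinct columns.

Several limits should be stated. The best threshold on the side of a square grid
in $\C^2$ with values in $\mu_p$ lies between $2k$ and $3k$ for $p\ge\max(5,2k)$,
and we have not determined it. We do not classify the tasks with at most $3k$
distinct rows or columns. For $k\ge p/3$ Theorem~\ref{thm:class} is silent, while
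the results of \cite{kam} on particular tasks still apply; the rank barrier, for
example, excludes $ab$ for every $k<p-1$.

Finally, our results concern exact representation. Theorem~\ref{thm:train} shows
that zero loss is not attained. It does not bound the infimum over unbounded
parameters away from zero, and its constants make it informative only for primes
much larger than $97$. Field automorphisms do not preserve approximate
equalities, so a quantitative floor on the loss under learned encodings would
need a further idea.

\end{document}
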